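# An Attention-Indexed Model Whose Optimal Loss Is an Uncomputable Number

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, the population loss of an attention-indexed model depends on finitely many order parameters. This suggests that its minimum should be given by a formula one can evaluate. We show that for tied attention, $S=WW^\top$, no such formula exists in general. First, we construct a single model, with one token, an identity teacher and a quadratic loss with rational coefficients, whose optimal loss converges as $d\to\infty$ to a number that encodes the halting problem. The convergence is slower than every computable rate, although the moment dynamics of the same model are computable at every finite time. Second, we remove the tuned coefficients. For a softmax layer with a fixed, sufficiently large number of tied heads, squared loss and independent Gaussian value vectors, the averaged optimal loss is uncomputable as well. With direct or untied attention matrices, the same average is computable.

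## 1 Introduction

A high-dimensional learning model is usually regarded as solved once its limiting error has been reduced to a few order parameters. This has been achieved for a single tied attention head of extensive rank [2, 3], and for several heads parameterized by vectors [4]. For several heads of extensive rank, two questions remain. Can the limiting optimum be evaluated? How large must the dimension be for the limit to be accurate?

Xu, Sagitova, Zdeborová and Krzakala [1] proved that the population loss of an attention-indexed model converges to a function of finitely many traces. Under a regularity assumption, the optimal loss converges to the infimum of this function over the realizable traces. They also derived an infinite hierarchy of moments for the training dynamics. In this picture the landscape is the simple object and the dynamics are the complicated one. We show that, for the purpose of computation, the roles can be reversed.

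The difficulty lies in the realizable traces. Overlaps of tied heads belong to the completely positive semidefinite cone [5], which is closely related to quantum correlations [6]. The theorem MIP\*=RE [7, 8] shows that no single algorithm approximates the values of all nonlocal games. Goldbring and Hart [9] deduced that the dimension needed to approximate joint matrix moments has no computable bound when the number of matrices is part of the input. Fu, Miller and Slofstra [10] proved that exact membership in the closed set of quantum correlations is undecidable at a fixed size. These statements concern infinite families of instances, and leave open whether any individual optimum is uncomputable.

Our construction gives one such optimum. To our knowledge it is the first rational trace polynomial whose infimum over matrices of all sizes is an uncomputable number. Infinitely many games must be placed in one finite loss, and the optimizer must gain nothing by violating the encoding slightly. This is delicate, because a smooth penalty charges only $\delta^2$ for a violation of size $\delta$. We express every reward as a rank, which can also change only by $O(\delta^2)$.

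Several ideas are borrowed. MIP\*=RE is used as a black box. Writing a normalized dimension as a sum over the inputs accepted by a machine follows Grabowski [11]. Quantitative embeddings of infinitely many relations into finitely many are used by Mehta, Slofstra and Zhao [12]. Storing a machine's memory in real numbers is familiar from Moore [13], and our encoding of products is a form of von Neumann's coordinatization [14]. An earlier example of an uncomputable limit with a finite description is the entropy of a tiling system [15].

Our contributions are the following.

- **An uncomputable optimum.** One quadratic loss has a limiting optimum that is Turing-equivalent to the halting problem. Its finite-size correction eventually exceeds every computable sequence decreasing to zero.
- **A softmax model without tuning.** The optimum averaged over Gaussian value vectors is also uncomputable, which excludes a computable formula for empirical risk minimization. Untying the heads restores computability of the optimum.

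Section 2 defines the limiting optimum. Section 3 treats the quadratic loss and Section 4 the softmax layer. All proofs are in the appendices.

## 2 Tied attention and its limiting optimal loss

Let $x_1,\dots,x_L\sim\mathcal N(0,I_d)$ be independent tokens, and write $\tau=\frac1d\operatorname{Tr}$. As in the tied model of [1], the scores are centered:
$$G_{ij}(S)=d^{-1/2}\big(x_i^\top Sx_j-\delta_{ij}\operatorname{Tr}S\big).$$
The teacher is $S_0=I_d$. The trainable heads are $S_k=W_kW_k^\top$ with $W_k\in\mathbb R^{d\times d}$, for $1\le k\le K$. For a rational weight decay $\gamma\ge0$, the population loss is
$$\Psi_d(S)=\mathbb E\,\mathcal L\big(G(S_0),\dots,G(S_K)\big)+\frac\gamma2\sum_{k\ge1}\tau(S_k).$$

The order parameters are $q_{kl}=\tau(S_kS_l)$, for $0\le k,l\le K$. Replacing the scores by Gaussians of the same covariance turns $\Psi_d$ into a function $\Psi(q)$. Let $\mathcal Q_K$ be the closure of the set of all $q$ realized in some dimension. The limiting optimum of [1, Appendix D.5] is
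$$\Psi^*=\inf_{q\in\mathcal Q_K}\Psi(q).$$
A tuple of size $m$ can be *amplified* to any large size $d$ as $(S_k\otimes I_{\lfloor d/m\rfloor})\oplus0$. This preserves operator norms and changes $q$ by $o(1)$.

A real number or function is *computable* if an algorithm approximates it to any requested accuracy. A number is *Turing-equivalent to the halting problem* if each can be computed from the other. When $\Psi$ is computable and $\Psi^*$ is finite, enumerating rational weights gives a computable sequence decreasing to $\Psi^*$. Hence $\Psi^*$ is never harder than the halting problem. We show that this upper bound is attained.

## 3 A quadratic loss with an uncomputable optimum

### 3.1 The limiting optimum

Take $L=1$ and $\gamma=0$, and write $G_k=G_{11}(S_k)$. Consider
$$\mathcal L=\frac12(G_1-G_0)^2+\frac\Lambda2\Big[\sum_r\Big(\sum_{k=0}^Ka_{rk}G_k\Big)^2+\sum_{(k,l)\in E}G_kG_l\Big].\tag{1}$$
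The first head regresses the teacher. The remaining terms favor linear relations between heads and orthogonality of the pairs in $E$. Since $\mathbb E[G_kG_l]=2q_{kl}$, we have $\Psi_d(S)=\Psi(q)\ge0$ in every dimension. Let $\Psi_d^*$ be the infimum over all weights, with no restriction on rank or norm.

**Theorem 1.** *There are a number of heads $K=K_0$, finitely many integers $\Lambda,a_{rk}$, and a set of pairs $E$, such that the loss (1) satisfies*
$$\lim_{d\to\infty}\Psi_d^*=\Psi^*=1-\frac12\sum_{n:\ \text{Turing machine }n\text{ halts}}(2b)^{-N_n}.\tag{2}$$
*Here $b\ge2$ is an integer and $N_1<N_2<\cdots$ is a computable sequence of integers. In particular, $\Psi^*$ is Turing-equivalent to the halting problem.*

Thus the finite-dimensional reduction of [1] cannot be made effective, even for one fixed polynomial loss. Any algorithm that lists valid lower bounds, such as a hierarchy of semidefinite relaxations, stays a positive distance below $\Psi^*$. Otherwise we could approximate $\Psi^*$ from both sides.

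**Remark.** Weight decay does not remove the phenomenon. Subtracting $\frac\gamma4\sum_{k\ge1}G_0G_k$ from (1) gives the same $\Psi_d$ for any $\gamma$.

The proof, in Appendix B, has three ingredients. Finitely many matrix equations split $\mathbb R^d$ into levels of relative dimension $2^{-N-1}$. A simulated counter machine allows level $N_n$ to be marked only if it carries a good strategy for the $n$-th game of MIP\*=RE. Finally, a marked dimension at level $N$ earns a reward $b^{-N}$, which is small enough to outweigh the growth of errors during the simulation.

### 3.2 Convergence in dimension and in time

For bounded attention matrices and smooth losses, [1] approximates the loss to accuracy $O(d^{-1/2})$. No comparable statement holds for its minimum.

**Corollary 1.** *In Theorem 1, let $\varepsilon_d\downarrow0$ be any computable sequence of positive rationals. Then $\Psi_d^*-\Psi^*\ge\varepsilon_d$ for all sufficiently large $d$.*

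The finite-time dynamics are better behaved. Write $\Psi(q)=\sum_{k,l}\Gamma_{kl}q_{kl}$ with $\Gamma$ symmetric. The hierarchy of [1, Theorem 2] is then the system of moment equations of
$$\dot S_k=-\sum_{l=0}^K\Gamma_{kl}(S_lS_k+S_kS_l),\qquad k\ge1.\tag{3}$$

**Corollary 2.** *The loss in Theorem 1 can be chosen so that the following holds. Start (3) from independent $W_k$ with $\mathcal N(0,1/d)$ entries. The flow exists for all time, and its limiting moments are computable functions of time. Its limiting loss $\bar\Psi(t)$ satisfies no bound $\bar\Psi(t)-\Psi^*\le\varepsilon(t)$ with $\varepsilon$ computable and tending to zero.*

In particular, the Polyak–Łojasiewicz condition used for strong recovery in [1, Appendix D.5] fails along this trajectory. We do not know whether the flow reaches $\Psi^*$ at all.

## 4 Softmax attention with random values

### 4.1 The averaged optimum

The loss (1) is engineered. We now consider a model in which nothing is tuned.

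Let $L=2$, and let $\mathsf A(S)$ be the row-wise softmax of $\frac2{\sqrt3}G(S)$. The factor only normalizes a variance. Given fixed value vectors $V=(v_1,\dots,v_{K+2})\in\mathbb R^{(K+2)\times(K+2)}$, set
$$\mathcal L_V=\Big\|\sum_{k=1}^Kv_k\otimes\mathsf A(S_k)-v_{K+1}\otimes\mathsf A(I)-v_{K+2}\otimes\mathsf A(2I)\Big\|^2.\tag{4}$$
This is the squared error between a $K$-head student and a two-head teacher. Let $\Psi_d^*(V)$ be the minimal population loss over $\|S_k\|_{\rm op}\le d^{1/8}$. This restriction keeps the model in the Gaussian regime of [1].

**Theorem 2.** *Fix $K\ge2K_0$ and a rational $\gamma\ge0$. Let $V$ have independent standard Gaussian entries. Then*
$$\Omega=\lim_{d\to\infty}\mathbb E_V\,\Psi_d^*(V)$$
*exists and is Turing-equivalent to the halting problem.*

The proof uses rare choices of $V$ for which (4) simulates (1). An approximation from above then shows that their contribution cannot cancel in the average. The theorem makes no claim about a typical $V$.

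The result carries over to the sample regime of [3]. For an integer $\alpha\ge1$, let $\widehat\Psi_{d,\alpha}$ be the minimal regularized empirical loss on $\alpha d^2$ independent samples, over the same matrices.

**Corollary 3.** *In Theorem 2, no algorithm takes $\alpha$ and returns a number within $1/\alpha$ of a limit point of $\mathbb E\,\widehat\Psi_{d,\alpha}$ as $d\to\infty$.*

### 4.2 The role of the parameterization

We compare with two other parameterizations, keeping the centered scores and the norm restriction. Direct optimization uses arbitrary $S_k$ and the penalty $\frac\gamma2\tau(S_kS_k^\top)$. Untied attention uses $S_k=W_k\widetilde W_k^\top$ and the penalty $\frac\gamma{2d}(\|W_k\|_F^2+\|\widetilde W_k\|_F^2)$.

**Proposition 1.** *For direct or untied attention with any $K$, and for tied attention with $K\le3$, the limit $\Omega$ exists and is computable.*

In these cases the limiting problem has a semidefinite description. The obstruction in Theorem 2 therefore comes from the joint positivity of many heads. Appendix C proves the results of this section.

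## 5 Conclusion and future work

Finitely many order parameters do not make a model solvable. For tied attention, the limiting optimum can be as hard as the halting problem, both for one rational quadratic loss and for a softmax layer with Gaussian values. Exact formulas for many tied heads must therefore use additional structure.

Our $K_0$ is large, and we have not optimized it. The least number of heads for which $\Omega$ is uncomputable lies between $4$ and $2K_0$. Our results also do not cover Bayes-optimal learning with a matched Gaussian prior, or training of the value vectors.

## A Notation

Matrices are real unless stated otherwise. Projections are orthogonal, and contractions have operator norm at most one. We write $\|Z\|_2^2=\tau(Z^\top Z)$. For block matrices with $d\times d$ blocks we keep the normalization $1/d$. Constants $C$ may change from line to line and never depend on $d$.

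Polynomials are noncommutative and may involve transposes. A *presentation* is a finite list of generators and of polynomial relations with rational coefficients. A *realization* assigns a $d\times d$ contraction to each generator. Its *defect* is the largest $\|\cdot\|_2$-error in a relation.

We use five elementary facts.

**(F1)** On tuples of bounded operator norm, a fixed polynomial is Lipschitz for $\|\cdot\|_2$. If it lies in the ideal generated by the relations and their transposes, its norm is at most $C$ times the largest error in a relation.

**(F2)** For symmetric $X,X'$,
$$\|\varphi(X)Z-Z\varphi(X')\|_2\le\operatorname{Lip}(\varphi)\,\|XZ-ZX'\|_2,$$
where the Lipschitz constant is taken on the union of the spectra. This follows entrywise in the two eigenbases.

**(F3)** If $P$ is a projection, then $\tau(P)\le\frac1d\operatorname{rank}B+\|P-B\|_2^2$ for every $B$. This is the Eckart–Young inequality.

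**(F4)** For symmetric $Y$, let $Y^\flat$ be its spectral projection on $(\frac12,\infty)$. Then $\|Y-Y^\flat\|_2\le2\|Y-Y^2\|_2$.

**(F5)** If $Y\preceq Y'$, then $\|(Y-c)_+\|_2\le\|Y'-c\|_2$ for every scalar $c$, by Weyl's monotonicity theorem.

## B Theory in Section 3

### B.1 Polynomials that detect halting

A game consists of finite question and answer sets, a distribution on question pairs, and a winning predicate. A synchronous strategy assigns to each question $x$ complex projections $E_{xa}$ of a common finite size, with $\sum_aE_{xa}=I$. It answers $(a,a')$ to $(x,x')$ with probability $\tau(E_{xa}E_{x'a'})$. We use two results.

- **MIP\*=RE** ([7], in the form [8, Theorem 1.1]). One can compute a game from any Turing machine. If the machine halts, some synchronous strategy wins with probability one. Otherwise every synchronous strategy wins with probability at most $1/2$.
- **Rounding** [10, Lemma 2.5]. Suppose $E_1,\dots,E_m$ have operator norm at most $c$. Suppose that $E_a-E_a^*$, $E_a^2-E_a$, $E_aE_{a'}$ for $a\ne a'$, and $\sum_aE_a-I$ all have $\|\cdot\|_2$-norm at most $\eta$. Then there are projections summing to $I$ within $\Delta(c,m)\eta$ of the $E_a$, for an explicit function $\Delta$.

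**Lemma 1.** *There is a computable sequence of integer polynomials $P_n(Z_1,Z_2)$ such that:*

1. *if machine $n$ halts, then $P_n$ vanishes at some pair of contractions;*
2. *if $\|P_n(Z)\|_2<1$ for some pair of contractions, then machine $n$ halts.*

*Proof.* Number the question–answer pairs of the $n$-th game by $i=0,\dots,p-1$. Put $e=1-Z_1Z_1^\top$ and
$$E_i(Z)=\sum_{j<p}Z_1^j\,e\,(Z_1^\top)^iZ_2Z_1^i\,e\,(Z_1^\top)^j.$$
For contractions, $\|E_i(Z)\|_{\rm op}\le p$. If $Z_1$ is the nilpotent shift on $p$ blocks and $Z_2=\operatorname{diag}(E^{(0)},\dots,E^{(p-1)})$, then $E_i(Z)=I_p\otimes E^{(i)}$.

Let $\rho$ range over the expressions in the rounding lemma, for each question, and over the products $E_{xa}E_{x'a'}$ for losing answers to question pairs of positive probability. Set $P_n=c_n\sum_\rho\rho^\top\rho$.

A perfect strategy makes every $\rho$ vanish, and it can be made real by doubling its size. This proves the first claim.

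If all $\|\rho\|_2\le\eta$, rounding gives a strategy that loses with probability at most $C_n\eta^2$, with $C_n$ computable. Here we used $\tau(\Pi\Pi')=\|\Pi\Pi'\|_2^2$ for projections. Choose an integer $c_n\ge2C_n$. Then $\|P_n\|_2<1$ implies $\tau(P_n)<1$, so we may take $\eta^2<1/c_n$. The strategy wins with probability greater than $1/2$, and the machine halts. ∎

### B.2 One presentation for all machines

We use a deterministic machine with finitely many states and $m$ nonnegative counters. In each step it reads its state and which counters are zero. It then changes state, changes each counter by at most one, and may update three polynomial registers. The registers start at $w(0)=(1,1,0)$, and the allowed updates are
$$w_2\leftarrow zw_2\quad(z\in\{Z_1,Z_1^\top,Z_2,Z_2^\top\}),\qquad w_3\leftarrow w_3\pm w_2,\qquad w_2\leftarrow w_1,\qquad w_3\leftarrow0.$$
Each step thus has the form $w\leftarrow Mw$ for a $3\times3$ polynomial matrix $M$. At time $t$, each register has operator norm at most $2^t$ on contractions, and $w_3$ is a signed sum of at most $t$ monomials of degree at most $t$.

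Counter machines are universal [16], so we can fix one with the following behavior. It starts in state $\sigma_0$ with empty counters and runs forever. It visits a distinguished state $*$ exactly at times $3\le N_1<N_2<\cdots$, and $w_3(N_n)=P_n$. Let $\sigma_t$ and $c_j(t)$ denote its state and counters at time $t$.

The integer $b>4$ is fixed at the end of Lemma 3. The generators of the presentation are the matrix symbols in the following list.

**(R1) Levels.** $X=X^\top$, and $r$ is a projection. For $i,j\in\{1,2\}$,
$$Xr=r,\qquad U_i^\top U_j=\delta_{ij}(1-r),\qquad U_1U_1^\top+U_2U_2^\top=1,\qquad XU_i=2U_iX.$$

**(R2) Rewards.** $f,g,h$ are projections, $g$ and $h$ commute with $X$, and $f=hr$. For $1\le i,j\le b$,
$$A_i^\top hA_j+A_i'^\top gA_j'=\delta_{ij}h,\qquad2XA_i=A_iX,\qquad2XA_i'=A_i'X.$$

**(R3) Strategies.** $Z_1$ and $Z_2$ commute with $X$ and with $g$.

**(R4) Zero tests.** For $0\le j\le m$,
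$$O_j(1-Y_j)=0,\qquad1-O_j=2B_j(1-Y_j).$$

**(R5) Start.** For all states $\sigma$, all $j\ge1$ and $1\le i\le3$,
$$Y_0g=Xg,\qquad Y_jg=g,\qquad L_\sigma g=\mathbf 1_{\sigma=\sigma_0}\,g,\qquad R_ig=\tfrac12w_i(0)g.$$

**(R6) Step.** Consider a state $\sigma$ and a set $D\subseteq\{1,\dots,m\}$ of empty counters. Let $\sigma'$, $\Delta_j$ and $M$ be the prescribed new state, counter increments and update, and put $\Delta_0=-1$. With
$$J=L_\sigma(1-O_0)\prod_{j\in D}O_j\prod_{j\ge1,\ j\notin D}(1-O_j),$$
impose, for all $\sigma''$, $j$ and $i$,
$$(L_{\sigma''}-\mathbf 1_{\sigma''=\sigma'})TJ=0,\qquad(Y_jT-2^{-\Delta_j}TY_j)J=0,\qquad\Big(4R_iT-\sum_lM_{il}R_l\Big)J=0.$$

**(R7) Stop.** $R_3O_0=0$ and $R_1(1-L_*)O_0=0$.

Level $N$ is the eigenspace $X=2^{-N}$, and $g$ marks part of it. The matrix $Y_j$ stores a counter value $c$ as the eigenvalue $2^{-c}$. Counter $0$ is a clock that runs down from $N$. Define
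$$\omega=\frac12\sum_{n\text{ halts}}(2b)^{-N_n}.$$

**Lemma 2.** *There are realizations with defect tending to zero and $\tau(f)\to\omega$.*

*Proof.* Fix $\ell$ and let $\mathcal G=\{N_n\le\ell:n\text{ halts}\}$. Take $d$ divisible enough for all the choices below.

**Step 1: Levels.** Choose orthogonal projections $p_0,\dots,p_\ell$ with $\tau(p_N)=2^{-N-1}$. Set $X=\sum_N2^{-N}p_N$ and $r=p_0$. For $N<\ell$, let $U_1,U_2$ map level $N+1$ isometrically onto complementary halves of level $N$, and let them vanish elsewhere. Then (R1) fails only on level $\ell$ and on $\ker X$, with error at most $2^{-\ell/2}$. All other relations will hold exactly.

**Step 2: Rewards and strategies.** Put $g=\sum_{N\in\mathcal G}p_N$. Choose projections $h_N\preceq p_N$ with
$$\tau(h_N)=\sum_{N'\in\mathcal G,\ N'>N}b^{N-N'}2^{-N'-1}.$$
Then $h_\ell=0$, and $b\,\tau(h_N)=\tau(h_{N+1})+\tau(gp_{N+1})$ for $N<\ell$. Hence there is an isometry from $b$ copies of $\operatorname{ran}h_N$ onto the external direct sum $\operatorname{ran}h_{N+1}\oplus\operatorname{ran}(gp_{N+1})$. Its components, summed over $N$, define $A_i$ and $A_i'$. With $h=\sum_Nh_N$ and $f=h_0$, we obtain (R2) and
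$$\tau(f)=\frac12\sum_{N\in\mathcal G}(2b)^{-N}.$$
On each level $N_n\in\mathcal G$, let $Z$ be a direct sum of copies of a zero of $P_n$. Set $Z=0$ elsewhere. This gives (R3).

**Step 3: The computation.** For $N\in\mathcal G$ and $0\le t\le N$, choose isometries $u_{N,t}$ defined on level $N$, with mutually orthogonal ranges and $u_{N,0}=p_N$. The ranges with $t\ge1$ fit inside level $0$, since $\sum_{N\ge3}N2^{-N-1}=\frac12$.

On the range of $u_{N,t}$, set $Y_0=2^{t-N}$, $Y_j=2^{-c_j(t)}$ and $L_\sigma=\mathbf 1_{\sigma=\sigma_t}$. Define
$$Tu_{N,t}=u_{N,t+1}\ \ (t<N),\qquad Tu_{N,N}=0,\qquad R_iu_{N,t}=\tfrac12\,4^{-t}\,w_i(t)(Z)\,p_N.$$
These matrices vanish on the orthogonal complement of all the ranges. Different $N$ give orthogonal domains and ranges for $R_i$, so $\|R_i\|_{\rm op}\le\sum_t2^{-t-1}\le1$.

Let $O_j$ project on $\ker(1-Y_j)$, and let $2B_j$ be the pseudoinverse of $1-Y_j$. Then $B_j$ is a contraction. Each $J$ projects on the ranges with $t<N$ that have the corresponding state and empty counters. Relations (R4)–(R7) follow. Finally let $\ell\to\infty$. ∎

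For the converse, let $\mathcal G(d)$ be the set of $N_n$ such that $\|P_n(Z)\|_2<1$ for some contractions of size at most $d$. Put
$$\omega_d=\frac12\sum_{N\in\mathcal G(d)}(2b)^{-N}.$$
Lemma 1 gives $\omega_d\le\omega$.

**Lemma 3.** *For $b$ large enough, every realization of size $d$ and defect $\delta$ in which $f$ is a projection satisfies $\tau(f)\le\omega_d+C\delta^2$.*

*Proof.* Constants may depend on $b$ but not on $N$. Write $A\approx_NB$ if $\|A-B\|_2\le C2^N\delta$.

**Step 1: Rounding the levels.** By (F1) and (F4), we may assume that $X$ is symmetric and that $r,g,h$ are projections. The relations then hold with error $C\delta$.

Let $\varphi$ be the distance to $\Sigma=\{0\}\cup\{2^{-N}:N\ge0\}$. It is $1$-Lipschitz, with $\varphi(1)=0$ and $\varphi(x/2)\le\varphi(x)/2$. By (R1) and (F2),
$$r\varphi(X)\approx_00,\qquad(1-r)\varphi(X)\approx_0U_1^\top U_1\varphi(X)\approx_0U_1^\top\varphi(X/2)U_1.$$
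Thus $\|\varphi(X)\|_2\le\frac12\|\varphi(X)\|_2+C\delta$. We may therefore round the spectrum of $X$ into $\Sigma$, again at cost $C\delta$.

Let $p_N$ be the eigenprojection for $2^{-N}$. The indicator of this point is $2^{N+1}$-Lipschitz on $\Sigma$. Hence (F2) gives
$$p_0r\approx_0r,\qquad U_ip_0\approx_00,\qquad p_NU_i\approx_NU_ip_{N+1},\qquad p_{N+1}A_i\approx_NA_ip_N,$$
and the last relation also holds for $A_i'$. Likewise, $g,h,Z_1,Z_2$ commute with $p_N$ up to $\approx_N$.

Set $g_N=(p_Ngp_N)^\flat$ and $h_N=(p_Nhp_N)^\flat$. These are subprojections of $p_N$. By (F4), $g_N\approx_Ngp_N$ and $h_N\approx_Nhp_N$.

**Step 2: The size of each level.** We have $1\approx_0\sum_iU_i(1-p_0)U_i^\top$. By (F3), $1\le2(1-\tau(p_0))+C\delta^2$.

The $2\times2$ block matrix $(U_i^\top p_NU_j)_{ij}$ has rank at most $\operatorname{rank}p_N$. Since $rp_{N+1}\approx_0rp_0p_{N+1}=0$, its blocks satisfy
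$$U_i^\top p_NU_j\approx_N\delta_{ij}(1-r)p_{N+1}\approx_N\delta_{ij}p_{N+1}.$$
Now (F3) gives $2\tau(p_{N+1})\le\tau(p_N)+C4^N\delta^2$. By induction,
$$\tau(g_N)\le\tau(p_N)\le2^{-N-1}+C4^N\delta^2.\tag{5}$$

**Step 3: The reward.** The $b\times b$ block matrix $(A_i^\top h_{N+1}A_j+A_i'^\top g_{N+1}A_j')_{ij}$ has rank at most $\operatorname{rank}h_{N+1}+\operatorname{rank}g_{N+1}$. By (R2) and Step 1, its blocks are $\approx_N\delta_{ij}h_N$. Hence
$$b\,\tau(h_N)\le\tau(h_{N+1})+\tau(g_{N+1})+C4^N\delta^2.$$
Also $f\approx_0hp_0r\approx_0h_0r$, so $\tau(f)\le\tau(h_0)+C\delta^2$. Iterating and using $b>4$, we get
$$\tau(f)\le\sum_{N\ge1}b^{-N}\tau(g_N)+C\delta^2.\tag{6}$$

**Step 4: Running the machine.** Fix $N$ and put $u_t=T^tg_N$ and $c_0(t)=N-t$, for $0\le t\le N$. Let $e_t$ be the largest $\|\cdot\|_2$-error in the equations
$$Y_ju_t=2^{-c_j(t)}u_t,\qquad L_\sigma u_t=\mathbf 1_{\sigma=\sigma_t}u_t,\qquad R_iu_t=\tfrac12\,4^{-t}\,w_i(t)(Z)\,g_N.$$
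Since $gg_N\approx_Ng_N$ and $Xg_N=2^{-N}g_N$, relation (R5) gives $e_0\le C2^N\delta$.

If $c_j(t)=0$, the second relation in (R4) gives $\|(1-O_j)u_t\|_2\le2e_t+\delta$. Otherwise $y=2^{-c_j(t)}\le\frac12$, and
$$(1-y)O_ju_t=O_j(1-Y_j)u_t+O_j(Y_j-y)u_t$$
gives $\|O_ju_t\|_2\le2(e_t+\delta)$.

For $t<N$, take the $J$ corresponding to the configuration at time $t$. The preceding bounds give $\|Ju_t-u_t\|_2\le C_m(e_t+\delta)$, with $C_m$ depending only on $m$. Multiplying (R6) on the right by $u_t$ then gives
$$e_{t+1}\le\kappa(e_t+\delta),$$
where $\kappa\ge2$ depends only on $m$, and in particular not on $b$. Therefore $e_N\le C(2\kappa)^N\delta$.

**Step 5: Levels that cannot be marked.** At time $N$ the clock is zero, so $\|O_0u_N-u_N\|_2\le2e_N+\delta$. Multiply (R7) on the right by $u_N$.

If $N$ is not among the $N_n$, then $\sigma_N\ne*$. Since $w_1=1$, the second relation gives $\|g_N\|_2\le C(8\kappa)^N\delta$.

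If $N=N_n$, the first relation gives $\|P_n(Z)g_N\|_2\le C(8\kappa)^N\delta$. Each $Z_i$ commutes with $g_N$ up to $\approx_N$, and $P_n$ is a signed sum of at most $N$ monomials of degree at most $N$. Compressing $Z$ to the range of $g_N$ therefore costs at most $CN^22^N\delta$, so
$$\|P_n(g_NZg_N)\,g_N\|_2\le C(8\kappa)^N\delta.$$
If $N\notin\mathcal G(d)$, the square of the left side is at least $\tau(g_N)$.

In both cases,
$$\tau(g_N)\le C(8\kappa)^{2N}\delta^2\qquad\text{for }N\notin\mathcal G(d).\tag{7}$$
Fix $b>(8\kappa)^2$. In (6), use (5) for $N\in\mathcal G(d)$ and (7) for the other levels. The error series converge, which proves the lemma. ∎

### B.3 From polynomial relations to overlaps

For the loss (1), we have $\Psi_d(S)=\|I-S_1\|_2^2+\Lambda\nu(S)$, where
$$\nu(S)=\sum_r\Big\|\sum_ka_{rk}S_k\Big\|_2^2+\sum_{(k,l)\in E}\tau(S_kS_l).$$

**Lemma 4.** *Consider a presentation that requires a generator $f$ to be a projection. There are $K$, integers $a_{rk}$ and a set $E$ with the following properties.*

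1. *Realizations with defect tending to zero give uniformly bounded positive semidefinite (PSD) tuples with $\nu(S)\to0$ and $\|I-S_1\|_2^2=1-\tau(f)+o(1)$.*
2. *Every PSD tuple of size $d$ gives a realization of size $d$ in which $f$ is a projection, the defect satisfies $\delta^2\le C\nu(S)$, and $\|I-S_1\|_2^2\ge1-\tau(f)-C\nu(S)$.*

*Proof.* **Step 1: Normal form.** For each generator $Z$, add a generator $Z'$ and the relation
$$Z^\top Z+Z'^\top Z'=1.\tag{8}$$
Next, give a symbol to every subword of every monomial in the relations, and to its transpose. We obtain a finite set of symbols that contains $1$ and is closed under transposition. All relations are now linear or of the form $W=YZ$. We include $Z=1\cdot Z$ for every symbol. Every realization extends to these symbols without increasing its defect.

**Step 2: Products as orthogonality.** For distinct $i,j\in\{1,2,3,4\}$ and each symbol $Z$, introduce symmetric unknowns $\pi_i$, $F$ and $H_{ij}^Z$. Identify $H_{ij}^{Z^\top}$ with $H_{ji}^Z$, and write $s_{ij}=H_{ij}^1$. In terms of the standard $4\times4$ matrix units $\mathbf e_{ij}$, the intended values are
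$$\pi_i=\mathbf e_{ii}\otimes I,\qquad F=I_4\otimes f,\qquad H_{ij}^Z=\mathbf e_{ij}\otimes Z+\mathbf e_{ji}\otimes Z^\top.$$
Impose $\sum_i\pi_i=1$, and impose each linear relation between symbols on the corresponding $H_{12}^Z$. For every ordering $(i,j,k,l)$ of $\{1,2,3,4\}$, every $\epsilon\in\{\pm1\}^4$ and every relation $W=YZ$, impose
$$\pi_i\pi_j=0,\qquad H_{ij}^Z\pi_k=0,\tag{9}$$
$$(\pi_i+\pi_j-\epsilon_i\epsilon_js_{ij})\Big(1+\sum_{i'<j'}\epsilon_{i'}\epsilon_{j'}s_{i'j'}\Big)=0,\tag{10}$$
$$(H_{ij}^Y-s_{ik})(H_{jl}^Z+H_{kl}^W)=0,\tag{11}$$
$$(\pi_i+\pi_j\mp s_{ij})(F\pm H_{ij}^f)=0.\tag{12}$$
The intended values satisfy (9), (10) and, for symmetric $f$, (12). For them, the product in (11) equals $\mathbf e_{il}\otimes(YZ-W)$.

Conversely, these relations imply the original ones. The $\pi_i$ are orthogonal projections summing to one. Put $e_{ii}=\pi_i$, $e_{ij}=\pi_is_{ij}\pi_j$ and $D_{ij}=\pi_is_{ij}\pi_i$. The $(i,i)$ block of (10) is
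$$(\pi_i-\epsilon_i\epsilon_jD_{ij})\Big(\pi_i+\sum_{k\ne i}\epsilon_i\epsilon_kD_{ik}\Big)=e_{ij}e_{ji}.$$
Averaging against $\epsilon_i\epsilon_k$, with $k\ne i,j$, gives $D_{ik}=0$. It follows that $e_{ij}e_{ji}=\pi_i$. The $(i,k)$ block then gives $e_{ij}e_{jk}=e_{ik}$. So the $e_{ij}$ are matrix units.

Put $Z_{ij}=e_{1i}H_{ij}^Ze_{j1}$, so that $(Z^\top)_{ij}=(Z_{ji})^\top$. The $(i,l)$ block of (11) gives $Y_{ij}Z_{jl}=W_{kl}$. Taking $Y=1$ shows that $Z_{ij}$ does not depend on $i$. By transposition it does not depend on $j$. Thus
$$\widetilde Z=\sum_ie_{i1}Z_{12}e_{1i}$$
defines a solution of the original relations, including (8).

Adding the two cases of (12) gives $(\pi_i+\pi_j)F=s_{ij}H_{ij}^f$. Hence $\pi_iF\pi_k=0$ for $k\ne i$, and $\pi_iF\pi_i=e_{i1}f_{12}e_{1i}$. That is, $F=\widetilde f$. All these deductions use only linear combinations, products and transposes, so (F1) applies to them.

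**Step 3: Positive heads.** Let $S_1=F$. Add a head $S_2$, the relation $S_1+S_2=I$, and the pair $(1,2)\in E$. Write every other unknown as a difference of two heads.

Each of (9)–(12) has the form $PQ=0$ with $P,Q$ affine in the unknowns. Replace it by four new heads and the linear relations $P=P_+-P_-$ and $Q=Q_+-Q_-$. Put the four pairs $(P_\pm,Q_\pm)$ in $E$. Finally, add a last head and the relation
$$\sum_{k\ge1}S_k=cI,\tag{13}$$
for a large integer $c$. Clearing denominators in all the linear relations gives the $a_{rk}$.

For the first claim, round $f$ to a projection and use the intended values with their positive and negative parts. These are uniformly bounded, so (13) defines a PSD last head when $c$ is large. Moreover, $\tau(P_\pm Q_\pm)\le\|PQ\|_2$. Hence $\nu\to0$, and $\|I-S_1\|_2^2=1-\tau(f)$.

**Step 4: Stability.** Take any PSD tuple and put $\eta=\sqrt{\nu(S)}$. By (13) and (F5), the truncation $\widehat S_k=\min(S_k,c)$ is within $\eta$ of $S_k$. Since $\widehat S_k^2\preceq cS_k$,
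$$\|\widehat S_k\widehat S_l\|_2^2\le c^2\tau(S_kS_l).$$
The truncated heads therefore satisfy all relations of Step 2 up to $C\eta$.

By (F1), the resulting matrices $\widetilde Z$ are bounded, satisfy the original relations up to $C\eta$, and obey $\|\widetilde f-\widehat S_1\|_2\le C\eta$. By (8) and (F5), truncating the singular values of the original generators at one moves them by at most $C\eta$. By (F4), we may also replace $\widetilde f$ by $f=S_1^\flat=\widehat S_1^\flat$. This gives a realization of defect at most $C\eta$.

Let $B=S_1(1-f)$. Then $0\preceq B\preceq S_1$ and $B\preceq\frac12$. Using $\|S_1+S_2-I\|_2\le\eta$,
$$\eta^2\ge\tau(BS_2)\ge\tau\big(B(1-S_1)\big)-\eta\|B\|_2\ge\tfrac12\tau(B)-\eta\sqrt{\tau(B)}.$$
Thus $\tau(B)\le C\eta^2$. Finally,
$$\|I-S_1\|_2^2\ge\tau\big((1-f)(1-B)^2\big)\ge1-\tau(f)-2\tau(B).\qquad∎$$

### B.4 Final proof of Theorem 1

Apply Lemma 4 to (R1)–(R7). Together with Lemma 3, it shows that every PSD tuple of size $d$ satisfies
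$$\|I-S_1\|_2^2\ge1-\omega_d-C\nu(S).$$
Fix an integer $\Lambda\ge C$. Then
$$\Psi_d^*\ge1-\omega_d\ge1-\omega.\tag{14}$$
Lemmas 2 and 4 give tuples with $0\preceq S_k\preceq c$ whose loss tends to $1-\omega$. Amplifying them proves (2).

The base-$2b$ digits of $2(1-\Psi^*)$ are zero or one, so they can be read from approximations to $\Psi^*$. The digit in position $N_n$ says whether machine $n$ halts. Conversely, the halting set determines the series (2) to any accuracy. ∎

### B.5 Proof of Corollary 1

Put $a(n)=\frac12(2b)^{-N_n}$, and let $D(n)$ be the least $d$ with $\varepsilon_d\le a(n)$. By Kleene's recursion theorem with a parameter, there is a computable sequence of machines $n_1,n_2,\dots$ that act as follows, where $d_i=\max(i,D(n_i))$.

Machine $n_i$ computes $d_{i+1}$ and decides whether $N_{n_i}\in\mathcal G(d_{i+1})$. This is possible by Tarski's decision procedure for the reals. It halts exactly when the answer is no.

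If the answer were yes, the machine would run forever, contradicting Lemma 1. So it halts and $N_{n_i}\notin\mathcal G(d_{i+1})$. Every $d\ge d_1$ satisfies $d_i\le d<d_{i+1}$ for some $i$. By (14),
$$\Psi_d^*-\Psi^*\ge\omega-\omega_d\ge a(n_i)\ge\varepsilon_{d_i}\ge\varepsilon_d.\qquad∎$$

### B.6 Proof of Corollary 2

Put $\Sigma=\sum_{k\ge1}S_k$. After fixing $\Lambda$, multiply the coefficients of (13) by a large integer. This adds $\Lambda'\|\Sigma-c\|_2^2$ to the loss, with $\Lambda'$ as large as we wish. Both bounds in B.4 remain valid.

The flow (3) preserves positivity, since it is induced by $\dot W_k=-\sum_l\Gamma_{kl}S_lW_k$. Summing it over $k$ gives
$$\dot\Sigma=-2\Lambda'(\Sigma^2-c\Sigma)+R,\qquad\|R\|_{\rm op}\le C(1+\|\Sigma\|_{\rm op})^2,$$
with $C$ independent of $\Lambda'$. For large $\Lambda'$, the top eigenvalue of $\Sigma$ decreases whenever it exceeds $2c$. Almost surely, the flow is therefore bounded by a fixed constant for all time and all large $d$.

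Euler's method with step $1/n$ now gives explicit polynomials in the initial matrices. For $n\ge Ce^{Ct}$, they approximate $S_k(t)$ in operator norm within $Ce^{Ct}/n$, uniformly in large $d$. Their limiting traces are computable from the moments of free Marchenko–Pastur variables. Hence all limiting moments, and $\bar\Psi(t)$, are computable. Since $\bar\Psi(t)\ge\Psi^*$, a computable bound $\varepsilon(t)\to0$ would make $\Psi^*$ computable. ∎

## C Theory in Section 4

### C.1 Proof of Theorem 2

**Step 1: The limit.** The first row of $\mathsf A(S)$ is $\frac12(1+\tanh z,\,1-\tanh z)$, where $z=(G_{11}-G_{12})/\sqrt3$. For symmetric heads, these variables have covariance $q$. The second row contributes equally to the expected loss. With $z\sim\mathcal N(0,q)$, the Gaussian loss is therefore
$$\Psi_V(q)=\Big|\sum_{k\le K}v_k-v_{K+1}-v_{K+2}\Big|^2+\mathbb E\Big|\sum_{k\le K}v_k\tanh z_k-\sum_{j=1}^2v_{K+j}\tanh(jz_0)\Big|^2+\frac\gamma2\sum_{k\ge1}q_{0k}.\tag{15}$$

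Consider centered quadratic forms in a standard Gaussian vector, with symmetric matrices $M_i$. The interpolation estimate in [1, Appendix F.5] bounds the Gaussian approximation error for a test function $F$ by
$$C\sum_{i,j}\|\partial_{ij}F\|_\infty\|M_i\|_{\rm op}\|M_j\|_F.$$
Under our norm restriction, this is at most $C|V|^2d^{-1/4}$. With amplification, it follows that
$$\Psi_d^*(V)\to\Psi^*(V):=\inf_{q\in\mathcal Q_K}\Psi_V(q).$$
Since $0\le\Psi_d^*(V)\le C|V|^2$, dominated convergence gives $\Omega=\mathbb E\,\Psi^*(V)$.

**Step 2: The average determines the function.** Enumerate rational weights of all sizes, starting with zero. Let $F_n(V)$ be the minimum of (15) over the first $n$ tuples. Then $F_n\downarrow\Psi^*(\cdot)$, and the computable numbers $\mathbb EF_n$ decrease to $\Omega$. So the halting problem computes $\Omega$.

The difference $F_n-\Psi^*(\cdot)$ is nonnegative and $C(R+1)$-Lipschitz on $|V|\le R+1$. Suppose it exceeds $\varepsilon\in(0,1)$ at a point with $|V|\le R$. Then it exceeds $\varepsilon/2$ on a ball of radius $\varepsilon/(2C(R+1))$, so its Gaussian mean is at least a computable $\delta(\varepsilon,R)>0$.

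Given $\Omega$, we can search for $n$ with $\mathbb EF_n-\Omega<\delta(\varepsilon,R)$. Thus $\Omega$ computes the function $\Psi^*(\cdot)$. It remains to compute $\omega$ from this function.

**Step 3: Choosing the values.** In Theorem 1, write $S_k=cX_k$, so that the infimum $1-\omega$ is approached with $0\preceq X_k\preceq I$. Express that loss as a quadratic form in $I$ and $X_k'=2I-X_k$. For a large integer $\lambda$, it reads
$$Q(X')=\sum_r\Big\|\tilde a_{r0}I+\sum_k\tilde a_{rk}X_k'\Big\|_2^2-\lambda\sum_k\tau(X_k'^2)-\lambda,$$
with computable coefficients $\tilde a_{rk}$.

Let $\mathrm{He}_i$ be the monic Hermite polynomials. There are linear combinations $\psi_1,\psi_3$ of $\tanh z_0$ and $\tanh2z_0$ such that $\psi_i-\mathrm{He}_i(z_0)$ is orthogonal to all polynomials of degree at most four. Indeed, both functions are odd, and
$$\frac{\mathbb E[\mathrm{He}_3(z_0)\tanh jz_0]}{\mathbb E[z_0\tanh jz_0]}+3$$
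is the mean of $z^2$ under the density proportional to $z\tanh(jz)e^{-z^2/2}$. These means differ for $j=1,2$, because $\tanh2z/\tanh z$ is strictly decreasing in $|z|$.

Fix a small $s>0$ and $\theta\in[1,2]^{K_0}$. Write the first $2K_0$ heads as $sX_k$ and $sX_k'$, where $X_k,X_k'$ are now arbitrary PSD matrices. Let $\phi_k,\phi_k'$ be the hyperbolic tangents of their Gaussian scores. Any remaining head receives the value vector zero and can be set to zero.

Put $y_k=-\frac12\psi_3-3\theta_k^2s^2\psi_1$. Choose the values so that the vector inside the expectation in (15) has coordinates
$$s^{-11/4}(\phi_k+\phi_k'-2s\psi_1),\qquad\tilde a_{r0}\psi_1+s^{-1}\sum_k\tilde a_{rk}\phi_k',\qquad\phi_k'+\frac{\lambda y_k}{2\theta_k^3s^5}.$$
The loss depends only on the Gram matrix of the values. Taking its square root gives an equivalent computable matrix $V_{s,\theta}$ of the required size.

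Let $\beta=\frac2{15}\mathbb E[(\psi_3-\mathrm{He}_3(z_0))z_0^5]$. After subtracting a computable constant $c(s,\theta)$, the loss (15) becomes
$$\begin{aligned}\mathcal H={}&s^{-11/2}\sum_k\mathbb E(\phi_k+\phi_k'-2sz_0)^2+\sum_r\mathbb E\Big(\tilde a_{r0}z_0+s^{-1}\sum_k\tilde a_{rk}\phi_k'\Big)^2-\lambda\\&+\lambda\sum_k\Big(\frac{\mathbb E[y_k\phi_k']}{\theta_k^3s^5}+\frac2{s^2}+\frac{\beta\theta_k^2}2\Big)+\mathcal E.\end{aligned}$$
Here $\mathcal E$ collects the weight decay, the terms $\mathbb E\phi_k'^2$, and cross terms $\mathbb E[(\psi_1-z_0)\phi]$ with coefficients $O(s^{-9/2})$, where $\phi$ ranges over the $\phi_k$ and $\phi_k'$. Constants below do not depend on $s$ or $\theta$.

**Step 4: Near-minimizers have small scores.** Let $\mu$ be the largest standard deviation of a student score, capped at one. The conditional expectation of a polynomial in a score, given $z_0$, is a polynomial of no larger degree. Taylor's formula therefore gives
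$$|\mathbb E[\psi_1\phi]|\le C\mu,\qquad|\mathbb E[\psi_3\phi]|\le C\mu^3,\qquad|\mathbb E[(\psi_1-z_0)\phi]|\le C\mu^5.$$
The scores of PSD heads have nonnegative covariance. Since $\tanh$ is odd and increasing, Price's theorem gives $\mathbb E[\phi_k\phi_k']\ge0$. Hence $\mathbb E(\phi_k+\phi_k')^2\ge\mu^2/C$ for some $k$.

If $\mu\ge C_1s$ for a large constant $C_1$, then for small $s$,
$$\mathcal H\ge C^{-1}s^{-11/2}\mu^2-Cs^{-5}\mu^2\ge C^{-1}s^{-7/2}.$$
At zero weights $\mathcal H=O(s^{-2})$. We may therefore restrict to $\|X_k\|_2,\|X_k'\|_2\le C_1$. In this region $\mathcal E=O(s^{1/2})$.

**Step 5: Expansion.** Put $t_k=\tau(X_k')\ge0$ and $q_k=\tau(X_k'^2)$. From $\tanh x=x-\frac13x^3+\frac2{15}x^5+O(|x|^7)$ and Gaussian integration by parts,
$$\mathbb E[\psi_1\phi_k']=st_k-s^3t_kq_k+O(s^5),$$
$$\mathbb E[\psi_3\phi_k']=-2s^3t_k^3+s^5(8t_k^3q_k+\beta t_k^5)+O(s^7).$$
Use the identity $t^3-3\theta^2t+2\theta^3=(t-\theta)^2(t+2\theta)$, and set $\eta_k=\|X_k+X_k'-2I\|_2$. We obtain
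$$\mathcal H=Q(X')+\sum_k\Big[\frac{(\eta_k+O(s^2))^2}{s^{7/2}}+\frac{\lambda(t_k+2\theta_k)}{\theta_k^3s^2}(t_k-\theta_k)^2+O(|t_k-\theta_k|)\Big]+O(s^{1/2}).$$

By Theorem 1,
$$Q(X')\ge Q(2I-X)-C\sum_k\eta_k\ge1-\omega-C\sum_k\eta_k.$$
The two quadratic penalties absorb the terms linear in $\eta_k$ and $|t_k-\theta_k|$, up to $O(s^2)$. Hence $\mathcal H\ge1-\omega-Cs^{1/2}$.

Conversely, take a nearly optimal tuple with $0\preceq X_k\preceq I$, and set $X_k'=2I-X_k$. Choose $\theta_k$ within $s^2$ of $t_k\in[1,2]$. Then $\mathcal H\le1-\omega+Cs^{1/2}$. With $\theta$ ranging over a finite rational grid of mesh $s^2$, we conclude that
$$\Big|\min_\theta\big(\Psi^*(V_{s,\theta})-c(s,\theta)\big)-(1-\omega)\Big|\le Cs^{1/2}.$$
Thus $\Omega$ computes $\omega$, and hence the halting problem. ∎

### C.2 Proof of Corollary 3

Each entry of $\mathsf A(S)$ is a fixed bounded monotone function of a linear function of $S$. These entries form a VC-subgraph class of dimension $O(d^2)$. Their pairwise products therefore have uniform covering numbers at most $(C/\varepsilon)^{Cd^2}$.

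The entropy bound for empirical processes [17, Sections 2.6 and 2.14] shows that the empirical and population losses differ, uniformly over the weights, by at most $C|V|^2/\sqrt\alpha$ in expectation. Every limit point of $\mathbb E\,\widehat\Psi_{d,\alpha}$ is thus within $C/\sqrt\alpha$ of $\Omega$. The proposed algorithm would compute $\Omega$. ∎

### C.3 Proof of Proposition 1

For arbitrary heads, the variables $z$ in C.1 have covariance
$$q_{kl}=\tfrac13\big(2\tau(S_kS_l^\top)+\tau(S_kS_l)\big).$$
In particular, $q\succeq0$, $q_{00}=1$, $q_{0k}=\tau(S_k)$ and $q_{kk}\le\tau(S_kS_k^\top)$. The Gaussian approximation is unchanged. In each case, the limit is the infimum of the first two terms of (15) plus an explicit penalty.

**Direct attention.** Every $q\succeq0$ with $q_{00}=1$ is realized by diagonal matrices. The least penalty is $\frac\gamma2\sum_kq_{kk}$.

**Untied attention.** The least penalty over factorizations of $S_k$ is $\gamma\tau(|S_k|)\ge\gamma|q_{0k}|$. To approach this bound, take $S_k=q_{0k}I+D_k$. Here the $D_k$ are traceless diagonal matrices with Gram matrix $q_{kl}-q_{0k}q_{0l}$, supported on a fraction $\varepsilon$ of the coordinates. Then $\tau(|D_k|)\le\sqrt\varepsilon\|D_k\|_2$. So the domain is the same, with penalty $\gamma\sum_k|q_{0k}|$.

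**Tied attention with $K\le3$.** Now $q$ is also entrywise nonnegative. Every PSD, entrywise nonnegative matrix of size at most four is a Gram matrix of nonnegative vectors $u_0,\dots,u_K$ [18]. Perturb $u_0$ to a unit vector with positive entries. Take diagonal heads with entries $u_k(i)/u_0(i)$, repeated in proportions close to $u_0(i)^2$. They approximate $q$, so all such matrices lie in $\mathcal Q_K$. The penalty is $\frac\gamma2\sum_kq_{0k}$.

In all three cases, a score of standard deviation greater than $R$ can be scaled down to standard deviation $R$. This stays in the domain and does not increase the penalty. It changes the rest of the loss by at most $C|V|^2/R$, since $\mathbb E|\tanh(Rz_0)-\operatorname{sign}z_0|\le C/R$.

Up to this error, we minimize a computable continuous function over an explicit compact semialgebraic set. Hence $\Psi^*(V)$ is a computable function of $V$. It is bounded by $C|V|^2$, so its Gaussian average is computable. ∎
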